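\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thetable}{\Roman{table}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\aY}{\overline{\alpha}_Y}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Policy iteration with discounted costs: tight worst-case bounds on the number of iterations needed for stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy iteration for a discounted cost may start from a policy that does not stabilize the plant. We study how many iterations are then needed for stability, in the worst case over all deterministic discrete-time problems that share a discount factor, a detectability estimate with concave gain, and bounds on the initial and optimal costs. A condition based on a finite-dimensional program is shown to be necessary and sufficient for a given iteration to be globally asymptotically stabilizing for all these problems. It also gives lower and upper bounds for semiglobal practical stability. When the detectability and optimal cost bounds are linear and the discount factor exceeds the known threshold, an explicit formula gives the optimal number of iterations up to an additive constant, which is independent of the initial policy, the set of initial states and the ultimate bound. When the initial cost bound is linear too, a scalar recursion gives the exact number.
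\end{abstract}

\section{Introduction}

Policy iteration (PI) is a basic algorithm of dynamic programming \cite{Bertsekas}. For undiscounted costs, its stability theory starts from a stabilizing policy and shows that stability is preserved, see, e.g., \cite{PIplus}. With a discount factor, a non-stabilizing policy can have a finite cost and can serve to initialize the algorithm. Optimal policies are stabilizing under suitable conditions on the discount factor \cite{Postoyan,Gaitsgory,Granzotto21}, and one then needs to know from which iteration the policies of PI are stabilizing as well.

The closest work is by de Brusse, Granzotto, Postoyan and Ne\v{s}i\'c \cite{source}. Their main theorem \cite[Theorem 3]{source} gives a number of iterations that suffices for semiglobal practical stability, and \cite[Corollary 1]{source} addresses global exponential stability when all comparison functions are linear. Sufficient conditions have since been obtained for incremental PI \cite{Meng}, for value iteration with a stopping criterion \cite{Granzotto26} and for discounted predictive control under model mismatch \cite{Moldenhauer}. A stability-preserving variant of PI for the discounted linear quadratic problem is given in \cite{LQR}. To our knowledge, none of these works shows that any number of iterations is necessary.

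We keep the setting of \cite{source}, with two relaxations that are left there as future work. The stage cost may enter the detectability inequality through a nonlinear gain, which we require to be concave. Also, the general results impose no relation between the discount factor and the bound on the optimal cost. We then consider the worst case over all problems with the same discount factor and comparison functions, and prove the following.
\begin{itemize}
\item We characterize the closed-loop behaviors that can occur at iteration $i$ (Theorem~\ref{th:traj}). This leads to a necessary and sufficient condition for global asymptotic stability, and to lower and upper bounds on the number of iterations for semiglobal practical stability (Theorem~\ref{th:main}). We do not prove that these two bounds coincide in general.
\item Suppose that the detectability and optimal cost bounds are linear and non-degenerate, and that the discount factor exceeds the threshold of \cite{source}. For any bound on the initial cost, we give the optimal number of iterations up to an explicit additive constant, with an exponential estimate that is independent of the initial policy (Theorem~\ref{th:add}). This settles when the words ``semiglobal'' and ``practical'' can be removed (Corollary~\ref{cor:remove}).
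\item If the initial cost bound is linear too, we give the exact number of iterations and the exact worst-case decay rate (Theorem~\ref{th:lin}). It follows that the explicit count printed in \cite[Corollary 1]{source} can be too small (Remark~\ref{rem:err}).
\end{itemize}

Several ideas are borrowed. Adding a detectability function to a possibly rescaled value function to get a Lyapunov function goes back to \cite{Grimm,Postoyan}. The weight $1/\gamma$ in this sum and the propagation of the error along an optimal trajectory are taken from \cite{source}, see also \cite{PIplus}. Reducing a worst case to a finite program, and realizing a feasible point by a control system, is the method of Gr\"une \cite{Grune} for predictive control, extended to detectable costs in \cite{Kohler}. Chains on which PI corrects one state per iteration are a known device for lower bounds in Markov decision processes, see, e.g., \cite{Johnson}.

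Sections II and III introduce the setting and the problem, and Section IV lists the assumptions. Section V contains the main results, Section VI three examples and Section VII the conclusion. The longer proofs are in the appendix.

\section{Preliminaries}

\subsection{Notation}
The non-negative reals and integers are $\R_{\ge0}$ and $\Z_{\ge0}$, $\Id$ is the identity on $\R_{\ge0}$, and $\inf\emptyset=\infty$. The class $\Kinf$ consists of the increasing bijections of $\R_{\ge0}$. A function $\beta:\R_{\ge0}\times\Z_{\ge0}\to\R_{\ge0}$ is in $\KL$ if $\beta(s,k)$ is nondecreasing in $s$, nonincreasing in $k$, and tends to $0$ when $s\to0$ and when $k\to\infty$. An interval $(\delta,\Delta]$ with $\Delta=\infty$ means $(\delta,\infty)$.

\subsection{Plant Model and Cost Function}
The plant and the cost are
\begin{equation}
x(k+1)=f(x(k),u(k)),\qquad J(x,\boldsymbol u):=\sum_{k=0}^\infty\gamma^k\ell(x(k),u(k)),\quad x(0)=x,
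\end{equation}
where $x(k)\in\R^{n_x}$, the input $u(k)$ lies in a non-empty set $\mathcal U(x(k))\subseteq\R^{n_u}$, and $\ell\ge0$. The discount factor $\gamma\in(0,1)$ is fixed, and we write
\[
L:=\frac1{1-\gamma}.
\]
The optimal value function is $V^\star(x):=\inf_{\boldsymbol u}J(x,\boldsymbol u)$. A policy is a selection $h$ of $\mathcal U$, and $J(x,h)$ is its cost from $x$.

\section{Problem statement}

\subsection{Policy Iteration}
Given a policy $h^0$, PI computes for $i\in\Z_{\ge0}$
\begin{equation}\label{PI}
V^i(x):=J(x,h^i),\qquad H^{i+1}(x):=\operatorname*{argmin}_{u\in\mathcal U(x)}\{\ell(x,u)+\gamma V^i(f(x,u))\},
\end{equation}
and takes any selection $h^{i+1}$ of $H^{i+1}$. We denote by $U^{i+1}(x)$ the value of the minimum in \eqref{PI}, and we set $U^0:=V^0$ and $H^0(x):=\{h^0(x)\}$. The closed loop at iteration $i$ is
\begin{equation}\label{cl}
x(k+1)\in F^i(x(k)):=f\big(x(k),H^i(x(k))\big).
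\end{equation}
Its solutions from $x$ are written $\phi^i(\cdot,x)$. We call $x$ an equilibrium if $x\in F^i(x)$.

\subsection{Objectives}
Stability is measured by a continuous function $\sigma:\R^{n_x}\to\R_{\ge0}$ that has compact sublevel sets and vanishes somewhere. Given $0\le\delta<\Delta\le\infty$, we look for the smallest $i$ for which the assumptions below guarantee, with some $\beta\in\KL$, that all solutions to \eqref{cl} satisfy
\begin{equation}\label{KL}
\sigma(x)\le\Delta\quad\Longrightarrow\quad\sigma(\phi^i(k,x))\le\max\{\beta(\sigma(x),k),\delta\}\quad\forall k\in\Z_{\ge0}.
\end{equation}
For $\delta>0$ and $\Delta<\infty$, this is the property in \cite[Theorem 3]{source}. For $\delta=0$ and $\Delta=\infty$, it is global asymptotic stability.

\section{Standing Assumptions}

\subsection{Existence of Minimizers}
\noindent\textit{Standing Assumption 1 (SA1):} For every $x$, the infimum defining $V^\star(x)$ is finite and attained. \hfill$\Box$

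\smallskip
\noindent\textit{Standing Assumption 2 (SA2):} The sets $H^i(x)$ are all non-empty. \hfill$\Box$

\subsection{Detectability}
\noindent\textit{Standing Assumption 3 (SA3):} There are a continuous $W:\R^{n_x}\to\R_{\ge0}$, a concave $\chi\in\Kinf$ and a continuous nondecreasing $\omega:\R_{\ge0}\to\R_{\ge0}$ with $\omega(0)=0$ such that
\begin{equation}
W(x)\le\omega(\sigma(x)),\qquad W(f(x,u))-W(x)\le-\sigma(x)+\chi(\ell(x,u))
\end{equation}
for all $x$ and all $u\in\mathcal U(x)$. \hfill$\Box$

\smallskip
In \cite{source}, $\chi=\Id$ and the negative term is $-\alpha_W(\sigma(x))$ with $\alpha_W\in\Kinf$. Taking $\alpha_W\circ\sigma$ as the measuring function reduces that case to SA3.

\subsection{Initial and Optimal Costs}
\noindent\textit{Standing Assumption 4 (SA4):} There are $\alpha_0,\alpha_\star\in\Kinf$ such that $V^0\le\alpha_0\circ\sigma$ and $V^\star\le\alpha_\star\circ\sigma$. \hfill$\Box$

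\smallskip
After the above change of $\sigma$, the assumptions of \cite{source} imply SA1--SA4 for each discount factor considered there. We call $\mathcal D:=(\gamma,\chi,\omega,\alpha_\star,\alpha_0)$ the \emph{data}, and we always suppose that
\begin{equation}\label{nondeg}
\alpha_\star\le\alpha_0,\qquad \Id\le\chi\circ\alpha_\star+\omega.
\end{equation}
This is no restriction. We can replace $\alpha_\star$ by $\min\{\alpha_\star,\alpha_0\}$. Moreover, SA3 with an optimal input gives $\sigma\le\chi\circ V^\star+W$, and $\sigma$ takes all values in $\R_{\ge0}$.

\begin{definition}
A \emph{run} with data $\mathcal D$ is a choice of $n_x,n_u,f,\mathcal U,\ell,\sigma,W,h^0$ and of the selections $h^i$ such that SA1--SA4 hold with $\mathcal D$. We denote by $i^\star(\delta,\Delta)\in\Z_{\ge0}\cup\{\infty\}$ the infimum of the $i$ for which there is $\beta\in\KL$ such that \eqref{KL} holds for all solutions of all runs with data $\mathcal D$. \hfill$\Box$
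\end{definition}

No theorem that uses only $\mathcal D$ can guarantee \eqref{KL} with fewer than $i^\star(\delta,\Delta)$ iterations. A particular problem may of course need fewer.

\section{Main results}
The data $\mathcal D$ are fixed throughout, and ``run'' means a run with these data.

\subsection{Near-optimality}
We work with $U^i$ because it controls all inputs in $H^i(x)$, and not only the selected one.

\begin{lemma}\label{lem:mono}
For every run and $i\in\Z_{\ge0}$, we have $V^\star\le U^{i+1}\le V^i\le U^i$ and
\begin{equation}\label{dec}
\ell(x,u)+\gamma U^i(f(x,u))\le U^i(x)
\end{equation}
for all $x$ and all $u\in H^i(x)$. \hfill$\Box$
\end{lemma}
\begin{proof}
Taking $u=h^i(x)$ in \eqref{PI} gives $U^{i+1}\le V^i$. For $i\ge1$, the left-hand side of \eqref{dec} is therefore at most $\ell(x,u)+\gamma V^{i-1}(f(x,u))=U^i(x)$. For $i=0$, \eqref{dec} is an equality. Iterating \eqref{dec} along $h^i$ gives $V^i\le U^i$, and $V^\star\le V^{i+1}\le U^{i+1}$.
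\end{proof}

The next definition records the values of $\sigma$, $V^\star$ and $W$ along an optimal trajectory, together with the error $e=U^i-V^\star$ at its starting point.

\begin{definition}
An \emph{$i$-chain} consists of non-negative numbers $e$ and $(s_k,v_k,w_k)_{0\le k\le i}$ such that, with $v_{i+1}=w_{i+1}=0$, for all $k\in\{0,\dots,i\}$,
\begin{gather}
v_k\le\alpha_\star(s_k),\qquad q_k:=v_k+\gamma^{-k}e\le\alpha_0(s_k),\qquad w_k\le\omega(s_k),\label{C1}\\
\ell_k:=v_k-\gamma v_{k+1}\ge0,\qquad w_{k+1}-w_k\le-s_k+\chi(\ell_k).\label{C2}
\end{gather}
The set $\mathcal Z_i$ consists of the $(s,p,w)\in\R_{\ge0}^3$ for which some $i$-chain has $s_0=s$, $w_0=w$ and $q_0\ge p$. Finally, $\Phi_i(s)$ is the supremum of $q_0$ over the $i$-chains with $s_0=s$. \hfill$\Box$
\end{definition}

Thus $\Phi_i(s)$ is the value of a program in $3i+3$ scalar variables that involves only $\mathcal D$.

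\begin{lemma}\label{lem:Phi}
The supremum defining $\Phi_i(s)$ is attained, $\Phi_i$ is upper semicontinuous, $\mathcal Z_{i+1}\subseteq\mathcal Z_i$, and $\alpha_\star\le\Phi_{i+1}\le\Phi_i\le\alpha_0$. \hfill$\Box$
\end{lemma}
\begin{proof}
By \eqref{nondeg}, $e=0$ and the triple $(s,\alpha_\star(s),\omega(s))$ followed by zeros form a chain. Deleting the last triple of an $(i+1)$-chain leaves an $i$-chain. With \eqref{C1}, this gives the inclusion and the inequalities. Any chain satisfies $e\le\alpha_0(s_0)$, $v_k\le\gamma^{-k}\alpha_\star(s_0)$, $w_0\le\omega(s_0)$ and $w_{k+1}+s_k\le w_k+\chi(v_k)$. Hence the $i$-chains with $s_0\le r$ form a compact set for each $r$, which gives attainment and upper semicontinuity.
\end{proof}

\begin{proposition}\label{prop:near}
For every run, $i\in\Z_{\ge0}$ and $x$, we have $(\sigma(x),U^i(x),W(x))\in\mathcal Z_i$. In particular, $V^i(x)\le U^i(x)\le\Phi_i(\sigma(x))$. \hfill$\Box$
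\end{proposition}

In \cite[Theorem 1]{source}, the bound on $V^0$ is used at time $i$ of the optimal trajectory. Here it is used at every time $k\le i$. With these additional constraints nothing is lost, as we show next.

\subsection{Stability}

\begin{theorem}\label{th:traj}
Let $i\in\Z_{\ge0}$. A sequence $s(\cdot)$ equals $\sigma(\phi^i(\cdot,x))$ for some solution of some run if and only if there are sequences $p(\cdot)$ and $w(\cdot)$ such that, for all $t\in\Z_{\ge0}$,
\begin{equation}\label{red}
\begin{gathered}
(s(t),p(t),w(t))\in\mathcal Z_i,\qquad \gamma p(t+1)\le p(t),\\
w(t+1)-w(t)\le-s(t)+\chi\big(p(t)-\gamma p(t+1)\big).
\end{gathered}
\end{equation}
If the three sequences are constant, the solution can be taken constant. \hfill$\Box$
\end{theorem}

Hence, for any $\beta$, $\delta$ and $\Delta$, \eqref{KL} holds for all runs exactly when it holds for the three-variable system \eqref{red}. Since $\mathcal Z_{i+1}\subseteq\mathcal Z_i$, it then holds at all later iterations with the same $\beta$. To obtain a scalar test, we use the following Lyapunov function, which handles a concave $\chi$ through Jensen's inequality.

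\begin{proposition}\label{prop:lyap}
Let $\psi(p):=L\chi(p/L)$, $Y^i:=\psi\circ U^i+\frac1\gamma W$ and $\aY:=\psi\circ\alpha_0+\frac1\gamma\omega$. For every run, $i\in\Z_{\ge0}$, $x$ and $x^+\in F^i(x)$,
\begin{enumerate}[label=(\roman*)]
\item $\sigma(x)+\gamma Y^i(x^+)\le\psi(U^i(x))+W(x)\le Y^i(x)\le\aY(\sigma(x))$,
\item $\gamma\big(Y^i(x^+)-Y^i(x)\big)\le-\sigma(x)+\chi\big(\Phi_i(\sigma(x))/L\big)$. \hfill$\Box$
\end{enumerate}
\end{proposition}

The first iteration at which the right-hand side of (ii) is negative at level $s>0$ is
\begin{equation}\label{N}
N(s):=\inf\{i\in\Z_{\ge0}:\ \chi(\Phi_i(s)/L)<s\}.
\end{equation}
By Lemma~\ref{lem:Phi}, the inequality in \eqref{N} holds for all $i\ge N(s)$.

\begin{theorem}\label{th:main}
Let $0\le\delta<\Delta\le\infty$ and $\mathcal I:=\{s\in(0,\infty):\aY^{-1}(\gamma\delta)\le s\le\aY(\Delta)\}$, where $\aY(\infty):=\infty$.
\begin{enumerate}[label=(\roman*)]
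\item Let $s>0$. There is a run for which \eqref{cl} has an equilibrium $x$ with $\sigma(x)=s$ if and only if $i<N(s)$.
\item We have
\begin{equation}\label{sandwich}
\sup_{s\in(\delta,\Delta]}N(s)\ \le\ i^\star(\delta,\Delta)\ \le\ \sup_{s\in\mathcal I}N(s).
\end{equation}
\item System \eqref{cl} is globally asymptotically stable for every run if and only if $\chi(\Phi_i(s)/L)<s$ for all $s>0$, and $i^\star(0,\infty)=\sup_{s>0}N(s)$.
\item If $\chi(\Phi_i(s)/L)\le(1-\eta)s$ on $\mathcal I$ for some $\eta\in(0,1)$, then \eqref{KL} holds for every run with a function $\beta$ that depends only on $\eta$ and $\mathcal D$. \hfill$\Box$
\end{enumerate}
\end{theorem}

So, if an iteration fails to be globally stabilizing for some run, it fails for some run in the simplest way: the closed loop has an equilibrium outside the attractor.

\begin{remark}\label{rem:recover}
Theorem~\ref{th:main} implies the stability property of \cite[Theorem 3]{source}. The hypotheses there give $\chi=\Id$ and $\alpha_\star\le a\Id$ with $a=1/(1-\gamma^\star)<L$, where $\gamma^\star$ is the threshold of \cite{source}. With $y_k:=\gamma v_k+w_k$, the second inequality in \eqref{C2} then reads
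\begin{equation}\label{y}
y_{k+1}\le v_k+w_k-s_k=y_k+v_k/L-s_k.
\end{equation}
Hence $y_k$ is nonincreasing and $s_i\le v_i+w_i\le y_0/\gamma$. As $e\le\gamma^i\alpha_0(s_i)$, we get
\[
\Phi_i(s)\le as+\gamma^i\alpha_0\big(as+\omega(s)/\gamma\big).
\]
For $\delta>0$ and $\Delta<\infty$, item (iv) thus applies for large $i$ with $\eta=(1-a/L)/2$. On the other hand, for any data, $N(s)=\infty$ whenever $\chi(\alpha_\star(s)/L)\ge s$, because $\Phi_i\ge\alpha_\star$. \hfill$\Box$
\end{remark}

We now make $i^\star$ explicit under the condition
\begin{equation}\label{linear}
\chi=\Id,\qquad\alpha_\star=a\Id,\qquad\omega=c\Id,\qquad 0<a<L,\quad c\ge0,\quad a+c>1.
\end{equation}
The inequality $a<L$ is the condition $\gamma>\gamma^\star$ of \cite{source}, and it is necessary by Remark~\ref{rem:recover}. In view of \eqref{nondeg}, the last inequality only excludes the degenerate case $a+c=1$. The function $\alpha_0$ remains arbitrary. The constants in Table~\ref{tab} depend only on $a$, $c$ and $\gamma$, and $\mu,\theta,\rho\in(0,1)$.

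\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll@{\qquad}ll}
\hline
$\mu$ & $1-a/L$ & $K$ & $(L+c)/\gamma$\\
$\bar z$ & $\gamma a+c$ & $\rho$ & $1-\mu/(2(L+c))$\\
$\theta$ & $1-\mu/\bar z=(a+c-1)/\bar z$ & $m$ & $\big\lceil\max\big\{\frac{2\ln K}{\ln(1/\theta)},\frac{\ln(2K/\mu)}{\ln(1/\gamma)}\big\}\big\rceil$\\
\hline
\end{tabular}
\caption{Constants in Theorems~\ref{th:add} and~\ref{th:lin}}\label{tab}
\end{table}

\begin{theorem}\label{th:add}
Suppose \eqref{linear} holds. For $0\le\delta<\Delta\le\infty$, let
\begin{equation}\label{n}
n(\delta,\Delta):=\inf\{i\in\Z_{\ge0}:\ \gamma^i\alpha_0(\theta^is)\le Ls\ \text{ for all }s\in(\delta,\Delta]\}.
\end{equation}
Then
\[
n(\delta,\Delta)\le i^\star(\delta,\Delta)\le n(\delta,\Delta)+m.
\]
Moreover, for every run and every $i\ge n(\delta,\Delta)+m$, \eqref{KL} holds with $\beta(s,k)=K\rho^ks$. \hfill$\Box$
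\end{theorem}

The count in \cite[Theorem 3]{source} compares the error at the largest level with the decrease at the smallest level. In \eqref{n}, each level is compared with itself, and the contraction $\theta^i$ of optimal trajectories is used. In addition, $\beta$ no longer depends on the initial policy.

\begin{corollary}\label{cor:remove}
Suppose \eqref{linear} holds and let $r\in(0,\infty)$. Then $i^\star(0,r)<\infty$ if and only if $\limsup_{s\to0}\alpha_0(s)/s<\infty$, and $i^\star(r,\infty)<\infty$ if and only if $\limsup_{s\to\infty}\alpha_0(s)/s<\infty$. \hfill$\Box$
\end{corollary}
\begin{proof}
If $\alpha_0(s)/s\le M$ on $(\delta,\Delta]$, the inequality in \eqref{n} holds once $\gamma^iM\le L$. Conversely, if it holds for some $i$, then $\alpha_0(s)/s$ is bounded on $(\theta^i\delta,\theta^i\Delta]$. As $\alpha_0(s)/s$ is bounded on compact subsets of $(0,\infty)$, both claims follow from Theorem~\ref{th:add}.
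\end{proof}

Thus, under \eqref{linear}, an initial cost bound that is linear near zero gives semiglobal exponential stability, whatever its growth at infinity. When $\alpha_0$ is linear, the gap $m$ can be closed.

\begin{theorem}\label{th:lin}
Suppose \eqref{linear} holds and $\alpha_0=b\Id$ with $b\ge L$. Define $z_0:=\bar z\,\frac{b-a}{L-a}$ and $z_{k+1}:=g(z_k)$, where
\begin{equation}\label{g}
g(z):=\min\Big\{\gamma\theta z,\ \ \gamma(z-\mu),\ \ \big(1-\tfrac1b\big)z-\gamma\big(1-\tfrac ab\big)\Big\}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item For all $0\le\delta<\Delta\le\infty$, $i^\star(\delta,\Delta)=N^\star:=\min\{i\in\Z_{\ge0}:z_{i+1}<0\}$.
\item With $\nu:=\ln\frac{b-a}{L-a}\big/\ln\frac1{\gamma\theta}$, we have $\nu<N^\star\le\nu+\big\lceil\frac{b\bar z}{\gamma(b-a)}\big\rceil$.
\item Let $i\ge N^\star$, $\varphi_i:=\Phi_i(1)$ and $\rho_i:=\frac{\varphi_i+c-1}{\gamma\varphi_i+c}$. Then $\rho_i\in(0,1)$, and all solutions of all runs satisfy $\sigma(\phi^i(k,x))\le(\varphi_i+c/\gamma)\rho_i^k\sigma(x)$. Some solution of some run satisfies $\sigma(\phi^i(k,x))=\rho_i^k$ for all $k$. \hfill$\Box$
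\end{enumerate}
\end{theorem}

Here $\varphi_i$ is the value of a linear program. In the remaining case $b<L$, we have $i^\star=0$ because $\Phi_0\le\alpha_0$. In the notation of \cite[Corollary 1]{source}, $a=\overline a_{V^\star}/a_W$, $b=\overline a_V(\gamma)/a_W$ and $c=\overline a_W/a_W$.

\section{Examples}

\subsection{A Nonlinear Bound on the Initial Cost}
Consider \eqref{linear} with $\gamma=0.99$, $a=2$, $c=0$, and let $\alpha_0(s)=100\max\{\sqrt s,s^2\}$. The condition in \eqref{n} is $(\gamma^2\theta)^i\le\delta$ and $(\gamma\theta^2)^i\le1/\Delta$, with $\theta=1/1.98$. For $0<\delta<1<\Delta<\infty$, up to bounded terms and with rounded coefficients, the optimal count and the count in \cite[(14)]{source} are respectively
\[
\max\{1.42\ln(1/\delta),\ 0.73\ln\Delta\}\qquad\text{and}\qquad199\ln(1/\delta)+398\ln\Delta.
\]

These data also give a single problem on which PI never becomes asymptotically stabilizing. For each $i$, choose one level $s<1/(i+1)$ and one level $s>i$ with $\gamma^i\alpha_0(\theta^is)>Ls$, and take the chains \eqref{geo} of the appendix. Apply the construction of Appendix B to all the corresponding constant sequences at once, on disjoint sets of nodes. PI acts separately on each set. At every iteration, the closed loop then has equilibria with $\sigma(x)>0$ arbitrarily small and arbitrarily large.

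In this problem, the undiscounted optimal cost is at most $2\sigma/(1-\theta)\le5\sigma$. With any discount factor $\gamma'<1$, the cost of $h^0$ is at most $\alpha_0\circ\sigma+\sigma/(1-\gamma')$. So all assumptions of \cite{source} hold, with $\gamma^\star=0.8$ and $\gamma_0=1$. Neither ``semiglobal'' nor ``practical'' can therefore be deleted from \cite[Theorem 3]{source}.

\subsection{A Linear Plant Attaining the Worst Case}
In the setting of Theorem~\ref{th:lin}, let $i<N^\star$. Take the $i$-chain of Appendix F, for which $s_0=1$ and $q_0=L$. All $s_k$ are positive since $e>0$. For $x,u\in\R^{i+1}$, consider
\[
x_0^+=x_0-u_0,\qquad x_k^+=u_{k-1}\quad(1\le k\le i),
\]
with each $u_k$ constrained to lie between $0$ and $x_k$. Let $h^0=0$, $\sigma(x)=\sum_ks_k|x_k|$, $W(x)=\sum_kw_k|x_k|$ and
\[
\ell(x,u)=|x_0-u_0|+\sum_{k=1}^iq_k|x_k-u_k|+\sum_{k=0}^i\ell_k|u_k|.
\]
Write $u_k=\tau_kx_k$ with $\tau_k\in[0,1]$. Let $\xi_0,\dots,\xi_i$ be the nodes built in Appendix B for the constant sequence $(1,L,w_0)$. Coordinate $k$ behaves as a mass $|x_k|$ at $\xi_k$, of which a fraction $\tau_k$ receives input $1$ and the rest input $0$. SA3 and SA4 are thus non-negative combinations of the inequalities at the nodes. SA1 holds because $J$ is lower semicontinuous on the compact set of sequences of fractions.

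If $V^j$ is a weighted sum of the $|x_k|$, the function minimized in \eqref{PI} is affine and separable in the $\tau_k$. By induction, PI can select the same inputs as at the nodes, and $h^i$ has $u_0=0$. Every $(x_0,0,\dots,0)$ is then an equilibrium at iteration $i$. So $N^\star$ cannot be lowered for linear plants with convex piecewise linear costs and input constraints of this form.

\subsection{Nonholonomic Integrator}
The example of \cite[Section VI-B]{source} is
\[
x_1^+=x_1+u_1,\qquad x_2^+=x_2+u_2,\qquad x_3^+=x_3+x_1u_2-x_2u_1,
\]
with $\sigma(x)=x_1^2+x_2^2+10|x_3|$, $\ell(x,u)=\sigma(x)+|u|^2$, $h^0(x)=(x_1/15,-x_2)$ and $\gamma=0.86$. As there, we assume SA2 and take from \cite{Postoyan} that SA1 holds and $V^\star\le\frac{22}5\sigma$. Thus $a=22/5$ and $c=0$.

Under $h^0$, we have $x_1(k)=(16/15)^kx_1$, and $x_2(k)=0$, $x_3(k)=x_3-\frac{16}{15}x_1x_2$ for $k\ge1$. Hence
\[
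V^0(x)\le\tfrac{226}{225-256\gamma}x_1^2+2x_2^2+10L|x_3|+\tfrac{16}3\gamma L(x_1^2+x_2^2)\le80\,\sigma(x).
\]
With $b=80$, the values $z_{13},\dots,z_{18}$ are approximately $3.653$, $2.794$, $1.947$, $1.110$, $0.283$, $-0.533$. The closed loop is therefore globally exponentially stable from iteration $17$ on.

\begin{remark}\label{rem:err}
In \cite{source}, the coarser constant $b=3750/11$ is used, and formula (16) there evaluates to about $19.2$, which gives $20$ iterations. For this $b$, the values $z_{19},\dots,z_{24}$ are approximately $3.461$, $2.602$, $1.746$, $0.892$, $0.040$, $-0.809$, so that $N^\star=23$. Appendix B thus provides a run with an equilibrium outside the attractor at iteration $20$. Take $\gamma_0$ slightly above $\gamma$. For all discount factors $\gamma'<\gamma_0$, the optimal and initial costs of this problem are at most $(\gamma_0/\gamma)^{20}a\sigma$ and $\max\{b,1/(1-\gamma')\}\sigma$. It therefore meets the hypotheses of \cite[Corollary 1]{source} with constants for which (16) still gives $20$, so that formula is not valid as printed in the arXiv version. Its proof has $1-\gamma$ in denominators where the inequality it invokes has $1-\gamma^\star$. The qualitative content of that corollary is unaffected, and its conclusion for the integrator holds by the above computation. \hfill$\Box$
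\end{remark}

\section{Conclusion}
For a concave detectability gain, we have obtained the exact worst-case number of iterations after which discounted PI is globally asymptotically stabilizing. For semiglobal practical stability, the optimal number is determined up to an additive constant under \eqref{linear}, and exactly when the initial cost bound is linear too. For general data it is characterized only implicitly, by Theorem~\ref{th:traj}. Closing the gap in \eqref{sandwich} and finding a scalar criterion for non-concave gains remain open.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:near}}
Let $(x(k),u(k))$ be an optimal trajectory from $x$, so that $V^\star(x(k))=\ell(x(k),u(k))+\gamma V^\star(x(k+1))$. For $k\le i$, set $s_k=\sigma(x(k))$, $v_k=V^\star(x(k))$ and $w_k=W(x(k))$, and let $e=U^i(x)-V^\star(x)\ge0$. Then $\ell_k=\ell(x(k),u(k))$ for $k<i$, and $\ell_i\ge\ell(x(i),u(i))$. So \eqref{C2} follows from SA3.

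For $j\ge1$, using $u(k)$ in the minimum that defines $U^j$, and $V^{j-1}\le U^{j-1}$, gives
\[
(U^j-V^\star)(x(k))\le\gamma\,(U^{j-1}-V^\star)(x(k+1)).
\]
Hence, for each $k\le i$, Lemma~\ref{lem:mono} and SA4 yield $e\le\gamma^k(U^{i-k}-V^\star)(x(k))\le\gamma^k(\alpha_0(s_k)-v_k)$. This is the middle inequality in \eqref{C1}, and the other two are in SA3 and SA4. Finally, $q_0=U^i(x)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:traj}}
Along a solution to \eqref{cl}, the values of $(\sigma,U^i,W)$ satisfy \eqref{red} by Proposition~\ref{prop:near}, \eqref{dec} and SA3.

Conversely, suppose \eqref{red} holds. For each $t$, take an $i$-chain, whose entries we index by $(t,k)$, with $s_{t,0}=s(t)$, $w_{t,0}=w(t)$ and $q_{t,0}\ge p(t)$.

\emph{States.} On $\R^3$, let $\sigma$ be the Euclidean distance to $\{0\}\times[0,1]^2$. Let $\underline\omega:=\max\{0,\Id-\chi\circ\alpha_\star\}$, so that $\underline\omega\le\omega$ by \eqref{nondeg}. With $\lambda(x)$ the projection of $x_2$ on $[0,1]$, define the continuous function
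\[
W(x):=(1-\lambda(x))\,\underline\omega(\sigma(x))+\lambda(x)\,\omega(\sigma(x)).
\]
By \eqref{C2},
\begin{equation}\label{swv}
s_{t,k}\le w_{t,k}+\chi(v_{t,k}),
\end{equation}
so $\underline\omega(s_{t,k})\le w_{t,k}\le\omega(s_{t,k})$. For $t\ge0$ and $0\le k\le i$, we can thus choose a point $\xi_{t,k}\in\{s_{t,k}\}\times[0,1]\times(0,1]$ with $W(\xi_{t,k})=w_{t,k}$. We call these points nodes, and use the third coordinate to make them pairwise distinct. Note that $\sigma(\xi_{t,k})=s_{t,k}$. Put $\xi_{t,i+1}:=0$, which is not a node.

\emph{Dynamics and costs.} At a state $x$ that is not a node, the only admissible input is $0$, and it leads to the origin at cost $\alpha_\star(\sigma(x))$. The origin is thus absorbing and cost-free. At the nodes, the admissible inputs are $0$ and $1$:
\begin{itemize}
\item input $1$ leads from $\xi_{t,k}$ to $\xi_{t,k+1}$ at cost $\ell_{t,k}$;
\item for $k\ge1$, input $0$ leads from $\xi_{t,k}$ to the origin at cost $q_{t,k}$;
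\item input $0$ leads from $\xi_{t,0}$ to $\xi_{t+1,0}$ at cost $p(t)-\gamma p(t+1)$.
\end{itemize}
The initial policy is $h^0=0$.

\emph{Assumptions.} SA2 holds because the input sets are finite. SA1 holds because $J(x,\cdot)$ is lower semicontinuous on a compact subset of $\{0,1\}^{\Z_{\ge0}}$. For the three transitions above, SA3 follows respectively from \eqref{C2}, from \eqref{swv} with $q_{t,k}\ge v_{t,k}$, and from \eqref{red}. At the other states, it follows from $W\ge\underline\omega\circ\sigma$.

SA4 is clear away from the nodes. Repeating input $1$ gives $V^\star(\xi_{t,k})\le v_{t,k}$. Also, $V^0(\xi_{t,k})=q_{t,k}$ for $k\ge1$, and $V^0(\xi_{t,0})\le p(t)\le q_{t,0}$ by telescoping. SA4 now follows from \eqref{C1}.

\emph{Iterations.} For $0\le j\le i$, let $h^j$ use input $1$ exactly at the nodes with $k>i-j$. Its cost is
\[
V^j(\xi_{t,k})=v_{t,k}\ \ (k>i-j),\qquad V^j(\xi_{t,k})=q_{t,k}\ \ (1\le k\le i-j),\qquad V^j(\xi_{t,0})=V^0(\xi_{t,0}).
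\]
Let $j<i$, and evaluate $\ell+\gamma V^j\circ f$ at $\xi_{t,k}$. Input $1$ gives $v_{t,k}\le q_{t,k}$ if $k\ge i-j$, and $\ell_{t,k}+\gamma q_{t,k+1}=q_{t,k}$ if $k<i-j$. Input $0$ gives $q_{t,k}$ if $k\ge1$, and $V^0(\xi_{t,0})\le q_{t,0}$ if $k=0$. Hence $h^{j+1}$ is a selection of $H^{j+1}$, and $h^0,\dots,h^i$ are the first policies of a run.

Under $h^i$, the sequence $(\xi_{t,0})_{t\ge0}$ is a solution, and $\sigma(\xi_{t,0})=s(t)$. For constant sequences, we use a single chain and drop the index $t$. Input $0$ then leads from $\xi_0$ to itself, and the verification is unchanged. \hfill$\blacksquare$

\begin{remark}
Ties in \eqref{PI} are not essential. Consider a constant sequence with $p=L\chi^{-1}(s)$ and $\alpha_\star(s)<p<\Phi_i(s)$, and a chain with $q_0>p$. Choose $p-v_0<e_1<\dots<e_i\le e$, and replace the cost $q_k$ by $v_k+\gamma^{-k}e_k$ for $k\ge1$. All the above comparisons become strict, so $H^1,\dots,H^i$ are single-valued. \hfill$\Box$
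\end{remark}

\subsection{Proof of Proposition~\ref{prop:lyap}}
By concavity of $\chi$, for all $r,p\ge0$,
\[
\psi(r+\gamma p)=L\chi\big((1-\gamma)r+\gamma\,p/L\big)\ge\chi(r)+\gamma\psi(p).
\]
Let $x^+=f(x,u)$ with $u\in H^i(x)$. By \eqref{dec}, $\chi(\ell(x,u))+\gamma\psi(U^i(x^+))\le\psi(U^i(x))$. Adding the second inequality of SA3 gives the first inequality in (i). The other two follow from $\gamma<1$, $U^i\le V^0$, SA3 and SA4. Subtracting $\gamma Y^i(x)$ from the first inequality gives
\[
\gamma\big(Y^i(x^+)-Y^i(x)\big)\le-\sigma(x)+(1-\gamma)\psi(U^i(x))=-\sigma(x)+\chi(U^i(x)/L),
\]
and (ii) follows from Proposition~\ref{prop:near}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}
\emph{Item (i).} At an equilibrium with $\sigma(x)=s$, Proposition~\ref{prop:lyap}(ii) gives $s\le\chi(\Phi_i(s)/L)$, that is, $i<N(s)$. Conversely, if $i<N(s)$, then $p:=L\chi^{-1}(s)\le\Phi_i(s)$. By Lemma~\ref{lem:Phi}, $(s,p,w)\in\mathcal Z_i$ for some $w$. This constant triple satisfies \eqref{red}, and Theorem~\ref{th:traj} provides the equilibrium.

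\emph{Item (ii).} An equilibrium at a level in $(\delta,\Delta]$ contradicts \eqref{KL} for every $\beta\in\KL$. This proves the lower bound.

Now let $i\ge N(s)$ for all $s\in\mathcal I$. The function $s\mapsto s-\chi(\Phi_i(s)/L)$ is lower semicontinuous and positive on $\mathcal I$, which is closed in $(0,\infty)$. Therefore
\[
d(y):=\inf\{s-\chi(\Phi_i(s)/L):\ s\in\mathcal I,\ \aY^{-1}(y)\le s\le y\}
\]
is bounded away from zero on compact subsets of $(0,\infty)$.

Take a solution $x(\cdot)$ of any run with $\sigma(x(0))\le\Delta$, and let $Y_k:=Y^i(x(k))$. Suppose $Y_k\le\aY(\Delta)$, which is true for $k=0$. By Proposition~\ref{prop:lyap}, there are two cases.
\begin{itemize}
\item If $\aY(\sigma(x(k)))\le\gamma\delta$, then $Y_k\le\gamma\delta$ and $Y_{k+1}\le Y_k/\gamma\le\delta$.
\item Otherwise $\sigma(x(k))\in\mathcal I$, since $\sigma(x(k))\le Y_k$, and $Y_{k+1}\le Y_k-d(Y_k)$.
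\end{itemize}
As $\psi\ge\chi$, \eqref{nondeg} gives $\aY\ge\Id$, so $\delta\le\aY(\Delta)$. By induction, $Y_k\le\aY(\Delta)$ for all $k$. Moreover, $Y_k\le\delta$ implies $Y_{k+1}\le\delta$, and $Y_k>\delta$ implies $Y_{k+1}\le Y_k-d(Y_k)$.

Let $\widetilde\beta(r,k)$ be the supremum of $r_k$ over all positive numbers $r_0,\dots,r_k$ with $r_0\le r$ and $r_{j+1}\le r_j-d(r_j)$ for $j<k$, or $0$ if there are none. This function is nondecreasing in $r$, nonincreasing in $k$ and at most $r$. For $\varepsilon\in(0,r)$, it is at most $\varepsilon$ once $k>r/\inf_{[\varepsilon,r]}d$. So $\widetilde\beta\in\KL$, and $Y_k\le\max\{\widetilde\beta(Y_0,k),\delta\}$. Thus \eqref{KL} holds with $\beta(s,k)=\widetilde\beta(\aY(s),k)$, which does not depend on the run.

\emph{Items (iii) and (iv).} For $\delta=0$ and $\Delta=\infty$, we have $\mathcal I=(0,\infty)$, so (iii) follows from (i) and the proof of (ii). For (iv), repeat that proof with $d=\eta\,\aY^{-1}$. \hfill$\blacksquare$

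\subsection{Proof of Theorem~\ref{th:add}}
Write $n=n(\delta,\Delta)$.

\emph{Lower bound.} If $i<n$, there is $s\in(\delta,\Delta]$ with $\gamma^i\alpha_0(\theta^is)>Ls$. Set
\begin{equation}\label{geo}
(s_k,v_k,w_k)=\theta^ks\,(1,a,c)\quad(0\le k\le i),\qquad e=(L-a)s.
\end{equation}
Then $q_k\le\gamma^{-i}Ls<\alpha_0(\theta^is)\le\alpha_0(s_k)$, so \eqref{C1} holds. Clearly $\ell_k\ge0$. Since $\theta\bar z=a+c-1>0$, \eqref{y} holds, with equality for $k<i$. So \eqref{geo} is an $i$-chain with $q_0=Ls$. Hence $i<N(s)\le i^\star(\delta,\Delta)$.

\emph{Upper bound.} Let $n<\infty$ and $i\ge n+m$. The definition of $m$ gives $K^2\theta^m\le1$ and $KL\gamma^m\le(L-a)/2$. Consider an $i$-chain with $s_0=s\le K\Delta$. From \eqref{y}, $v_k\le as_k$ and $y_k\le\bar zs_k$, we get $y_{k+1}\le y_k-\mu s_k\le\theta y_k$. Therefore
\[
s_i\le y_i/\gamma\le K\theta^is\le\theta^ns/K.
\]
By continuity, $\gamma^n\alpha_0(\theta^nr)\le Lr$ also holds at $r=\delta$, and hence at $r=\max\{s/K,\delta\}$. So
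\[
e\le\gamma^i\alpha_0(s_i)\le\gamma^mL\max\{s/K,\delta\}\le\tfrac{L-a}2\max\{s,\delta/K\}.
\]
It follows that
\[
\Phi_i(s)\le\tfrac{L+a}2\max\{s,\delta/K\}\qquad\text{for all }s\le K\Delta.
\]

Let $\sigma(x)\le K\Delta$ and $x^+\in F^i(x)$. Here $\psi=\Id$, so by Proposition~\ref{prop:lyap}(i) both $Y^i(x)$ and $Y^i(x^+)$ are at most $(U^i(x)+W(x))/\gamma\le\max\{K\sigma(x),\delta\}$. If $\sigma(x)\le\delta/K$, this gives $Y^i(x^+)\le\delta$. Otherwise $Y^i(x)\le K\sigma(x)$, and Proposition~\ref{prop:lyap}(ii) gives
\[
Y^i(x^+)\le Y^i(x)-\tfrac{\mu}{2\gamma}\sigma(x)\le\rho\,Y^i(x).
\]
For $\sigma(x)\le\Delta$, induction on $k$ now yields $\sigma(\phi^i(k,x))\le Y^i(\phi^i(k,x))\le\max\{K\rho^k\sigma(x),\delta\}\le K\Delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:lin}}
\emph{One step.} Call $(s,v,w)\in\R_{\ge0}^3$ feasible if $v\le as$, $w\le cs$ and $v+b-a\le bs$. We claim that a feasible triple satisfies
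\begin{equation}\label{step}
\gamma(v+w-s)\le g(z),\qquad z:=\gamma v+w.
\end{equation}
Note that $v+w-s=z+v/L-s$. We check the three terms of \eqref{g} in turn.
\begin{itemize}
\item We have $v/L-s\le-\mu s\le-\mu z/\bar z$.
\item If $s\ge1$, then $v/L-s\le-\mu s\le-\mu$. If $s\le1$, then $v\le a+b(s-1)$ gives $v/L-s\le-\mu+(b/L-1)(s-1)\le-\mu$.
\item From $s\ge(v+b-a)/b$ we get $\gamma(v+w-s)\le(1-1/b)\gamma v+\gamma w-\gamma(1-a/b)$, and $\gamma\le1-1/b$ since $b\ge L$.
\end{itemize}
This proves \eqref{step}. Next, for $z\ge0$, define
\[
T(z):=\begin{cases}
(z/\bar z)\,(1,a,c)&\text{if }z\ge\bar z,\\
(1,\ a,\ z-\gamma a)&\text{if }\gamma a\le z<\bar z,\\
\big((z/\gamma+b-a)/b,\ z/\gamma,\ 0\big)&\text{if }z<\gamma a.
\end{cases}
\]
This triple is feasible, satisfies $\gamma v+w=z$, and has a second entry that is nondecreasing in $z$. In the three cases, $\gamma(v+w-s)$ equals the first, second and third term of \eqref{g}, respectively. So $T(z)$ gives equality in \eqref{step}. In particular, $g(z)=\gamma\theta z$ for $z\ge\bar z$.

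\emph{Item (i).} Chains form a cone, so $\Phi_i=\varphi_i\Id$ with $\varphi_i=\Phi_i(1)$, and $N$ is constant. Since $g$ maps negative numbers to negative numbers, it suffices by \eqref{sandwich} to show that $\varphi_i\ge L$ if and only if $z_{i+1}\ge0$. Let $r_k:=\gamma^{-k}(L-a)/(b-a)$. When $e=L-a$, \eqref{C1} says exactly that $(s_k,v_k,w_k)/r_k$ is feasible.

Suppose $\varphi_i\ge L$, and take a chain with $s_0=1$ and $q_0\ge L$, so that $e\ge L-a$. Replacing $(v_0,w_0,e)$ by $(a,c,L-a)$ preserves \eqref{C1} and \eqref{C2}, because $L\le b$. Then $y_0/r_0=z_0$, and \eqref{y} and \eqref{step} give $y_{k+1}/r_{k+1}\le g(y_k/r_k)$ for $k\le i$. As $g$ is increasing, $z_{i+1}\ge y_{i+1}/r_{i+1}=0$.

Conversely, suppose $z_{i+1}\ge0$. Then $z_0\ge z_1\ge\dots\ge z_{i+1}\ge0$. Set $e=L-a$ and $(s_k,v_k,w_k)=r_kT(z_k)$ for $k\le i$, so that \eqref{C1} holds. The monotonicity of the second entry of $T$ and $\gamma r_{k+1}=r_k$ give $\ell_k\ge0$. Also, $v_k+w_k-s_k=r_{k+1}z_{k+1}$, which equals $y_{k+1}$ for $k<i$ and is non-negative for $k=i$. So \eqref{y} holds. This chain has $(s_0,v_0,w_0)=(1,a,c)$ and $q_0=L$, hence $\varphi_i\ge L$.

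\emph{Item (ii).} Let $k_0:=\lfloor\nu\rfloor+1$. Then $z_k=(\gamma\theta)^kz_0$ for $k\le k_0$, and $0<z_{k_0}<\bar z$. Hence $N^\star\ge k_0>\nu$. While $z_k\ge0$, the third term of \eqref{g} shows that $z_{k+1}\le z_k-\gamma(1-a/b)$. Therefore $N^\star+1\le k_0+\lceil b\bar z/(\gamma(b-a))\rceil$.

\emph{Item (iii).} We have $a\le\varphi_i<L$, so $\rho_i\in(0,1)$. Propositions~\ref{prop:near} and~\ref{prop:lyap} give $\sigma\le Y^i\le(\varphi_i+c/\gamma)\sigma$ and
\[
Y^i(x^+)\le Y^i(x)-\tfrac1\gamma(1-\varphi_i/L)\sigma(x)\le\rho_iY^i(x),
\]
which proves the estimate. Raising $w_0$ to $c$ in a chain that attains $\Phi_i(1)$ shows that $(1,\varphi_i,c)\in\mathcal Z_i$. As $\rho_i(\gamma\varphi_i+c)=\varphi_i+c-1$, the sequence $\rho_i^t(1,\varphi_i,c)$ satisfies \eqref{red}. Theorem~\ref{th:traj} provides the required solution. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{source} J. de Brusse, M. Granzotto, R. Postoyan and D. Ne\v{s}i\'c. Policy iteration for discrete-time systems with discounted costs: stability and near-optimality guarantees. arXiv:2403.19007, 2024.
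\bibitem{Bertsekas} D. P. Bertsekas. \emph{Dynamic Programming and Optimal Control}, vol. II, 4th ed. Athena Scientific, 2012.
\bibitem{PIplus} M. Granzotto, O. Lindamulage De Silva, R. Postoyan, D. Ne\v{s}i\'c and Z.-P. Jiang. Policy iteration: for want of recursive feasibility, all is not lost. arXiv:2210.14459, 2022.
\bibitem{Postoyan} R. Postoyan, L. Bu\c{s}oniu, D. Ne\v{s}i\'c and J. Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. \emph{IEEE Trans. Automatic Control}, 62(6):2736--2749, 2017.
\bibitem{Gaitsgory} V. Gaitsgory, L. Gr\"une, M. H\"oger, C. M. Kellett and S. R. Weller. Stabilization of strictly dissipative discrete time systems with discounted optimal control. \emph{Automatica}, 93, 2018.
\bibitem{Granzotto21} M. Granzotto, R. Postoyan, L. Bu\c{s}oniu, D. Ne\v{s}i\'c and J. Daafouz. Finite-horizon discounted optimal control: stability and performance. \emph{IEEE Trans. Automatic Control}, 66(2):550--565, 2021.
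\bibitem{Meng} Q. Meng, F. Wang and L. Zhao. Incremental policy iteration for unknown nonlinear systems with stability and performance guarantees. arXiv:2508.21367, 2025.
\bibitem{Granzotto26} M. Granzotto, R. Postoyan, D. Ne\v{s}i\'c, L. Bu\c{s}oniu and J. Daafouz. Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229, 2026.
\bibitem{Moldenhauer} R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Ne\v{s}i\'c and M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521, 2026.
\bibitem{LQR} J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan and D. Ne\v{s}i\'c. Discounted LQR: stabilizing (near-)optimal state-feedback laws. arXiv:2508.19599, 2025.
\bibitem{Grimm} G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Trans. Automatic Control}, 50(5):546--558, 2005.
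\bibitem{Grune} L. Gr\"une. Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. \emph{SIAM J. Control and Optimization}, 48(2):1206--1228, 2009.
\bibitem{Kohler} J. K\"ohler, M. N. Zeilinger and L. Gr\"une. Stability and performance analysis of NMPC: detectable stage costs and general terminal costs. \emph{IEEE Trans. Automatic Control}, 68(10), 2023.
\bibitem{Johnson} E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. In \emph{Advances in Neural Information Processing Systems}, 2023.
\end{thebibliography}

\end{document}
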